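# Multi-step extreme conditional expectile and rare event estimation in heavy-tailed GARCH(1,1) models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based extreme value methods are well understood one step ahead, where a single innovation determines the loss. We develop a theory for many steps. The model is a GARCH(1,1) process with finite mean, whose innovations have finite variance and an infinitely smooth density with second-order Pareto tails. From $n$ observations we estimate the conditional law of the next $h=n^{o(1)}$ values. The relative error vanishes simultaneously over all events whose probability is at least a given negative power of $n$, and is governed by the largest innovation occurring on the event. With tuning adapted to the tail parameters, this rate is locally minimax up to an arbitrarily small power of $n$ whenever it is polynomially slower than $n^{-1/2}$. For such events we also prove a studentised central limit theorem that accounts jointly for model and tail estimation. We then find the optimal rate exponent, and asymptotically exact confidence sets, for quantiles and expectiles of the $h$-step and cumulative losses at any level $1-n^{-\lambda}$. The exponent is a continuous nondecreasing function of $\lim h/\log n$, and exceeds its one-step value as soon as this limit is positive. It reaches $1/2$ at long horizons if and only if the tail exponent of the process is at most half that of the innovations.

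**MSC 2020 subject classifications:** Primary 62G32; secondary 62M10, 62C20, 60F10.

**Keywords and phrases:** Expectiles, GARCH model, heavy tails, minimax rate, multi-step forecast, rare event, residual-based estimator.

## 1. Introduction

### 1.1. Motivation

Extreme conditional risk measures of a financial loss are commonly estimated in two stages. A volatility model is fitted, and an extreme value estimator is applied to its residuals [16]. The one-step-ahead theory is well developed: see [6, 14] for Value-at-Risk and Expected Shortfall, and Girard, Stupfler and Usseglio-Carleve [11] for expectiles in a wide class of heteroscedastic models. In [11] the model is estimated so much faster than the tail that its uncertainty disappears from the limit, and Section 5 of that paper asks for an approach that accounts for both sources of error.

Risk is often required over several days rather than one [21]. McNeil and Frey [16] proposed to simulate future paths from the fitted model, drawing innovations from the residual distribution completed by fitted tails. A similar distribution underlies the Pareto tail bootstrap of [11]. The one-step arguments do not explain how accurate such forecasts are, because a multi-step loss is a nonlinear function of many innovations.

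Several neighbouring questions have been answered. Multi-step GARCH distributions at a fixed horizon are described in [1, 4]. Exceedance probabilities of stochastic recursions over logarithmic horizons are obtained in [5, 19]. On the statistical side, [18] treats non-extreme multi-step prediction in autoregressions. Extreme quantiles of the stationary law can be estimated from the unfiltered data [9], and its tail exponent can be estimated at rate $\sqrt n$ if the innovations have enough moments [3]. We know of no published work giving optimal rates or limit laws for extreme conditional risk when the horizon and the level grow together.

### 1.2. Rare events and large innovations

A heavy-tailed GARCH process can produce a huge loss through one huge innovation, or through a run of moderate innovations that inflates the volatility. The sample says little about the first mechanism and a great deal about the second. Two equally rare events can therefore be very unequally hard to estimate.

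We make this precise under the assumptions of Section 2. Let $\nu$ be the tail exponent of the innovations, $\rho<0$ their second-order parameter, and $M$ the largest future innovation in absolute value, or $1$ if that is larger. Up to an arbitrarily small power of $n$, the probability of a polynomially rare event $E$ can be estimated with relative error

$$n^{-1/2}\,\mathbb E\big[\min(M,u^\star)^{\nu/2}\,\big|\,E\big],\qquad u^\star=n^{1/[\nu(1-2\rho)]}.$$

When this quantity is polynomially larger than $n^{-1/2}$, it cannot be improved by any power of $n$.

Section 2 states these results and the central limit theorem. Section 3 applies them to quantiles and expectiles, and Section 4 discusses their limitations. Proofs are in the Supplementary Material.

Several ingredients have precedents. Plugging a smoothed residual distribution into a predictor follows [18], and replacing an empirical tail by a Pareto fit to recover a Gaussian limit follows [20]. The lower bound is a two-point argument in the spirit of [13]. The large deviation function of Section 3 is that of [5, 19]. The role of $\nu/2$ echoes the behaviour of empirical Laplace transforms [7]. For sums of independent variables, the sensitivity of rare event probabilities to the input tail is studied in [15].

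## 2. General toolbox for rare event estimation

We observe $Y_1,\dots,Y_n$ from the model

$$Y_t=\sigma_t\varepsilon_t,\qquad \sigma_{t+1}^2=\omega+\alpha Y_t^2+\beta\sigma_t^2,\qquad t\ge1. \tag{1}$$

The parameter $\vartheta=(\omega,\alpha,\beta)^\top\in(0,\infty)^3$ and the constant $\sigma_1^2\ge\omega$ are unknown. The $\varepsilon_t$ are independent copies of a variable $\varepsilon$ with density $f$. Write $\langle y\rangle=(1+y^2)^{1/2}$.

**Condition $\mathcal C(\gamma,\rho)$.** We have $0<\gamma<1/2$, $\rho<0$, $\mathbb E\varepsilon=0$ and $\mathbb E|\varepsilon|=1$. With $\nu=1/\gamma$, there are positive constants $c_\pm,K_0,K_1,\dots$ such that

$$f(y)\ge K_0^{-1}\langle y\rangle^{-\nu-1},\qquad |f^{(j)}(y)|\le K_j\langle y\rangle^{-\nu-1-j}\qquad(y\in\mathbb R,\ j\ge0),$$

$$|y^{\nu+1}f(\pm y)-c_\pm|\le K_0\,y^{\nu\rho}\qquad(y\ge1).$$

The requirement $\mathbb E|\varepsilon|=1$ only fixes the scale. A rescaled Student density with $\nu>2$ degrees of freedom satisfies the condition with $\rho=-2/\nu$.

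The following assumptions are in force throughout.

- Condition $\mathcal C(\gamma,\rho)$ holds.
- The variable $A=(\alpha\varepsilon^2+\beta)^{1/2}$ satisfies $\mathbb EA<1$. This covers the covariance-stationary and integrated cases.
- The horizon $h=h_n\ge1$ satisfies $\log h/\log n\to0$.
- An estimator with $\widehat\vartheta-\vartheta=O_{\mathbb P}(n^{-1/2})$ is available.

The Laplace quasi-maximum likelihood estimator is such an estimator, when $\vartheta$ is interior to the parameter set [2]. That result concerns the stationary solution. It carries over because all values of $\sigma_1$ give equivalent laws for $(Y_t)_{t\ge1}$; see Lemma A.1(ii).

We abbreviate "with probability tending to 1" to "w.h.p.". We write $X_n\preceq X_n'$, or $X_n=O_\preceq(X_n')$, if for every $\iota>0$ we have $|X_n|\le n^\iota X_n'$ w.h.p. Such a bound is *uniform* if it holds w.h.p. for all indices at once. We write $X_n\simeq X_n'$ if the bound holds in both directions. Integrals are denoted by $PG=\int G\,dP$.

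### 2.1. A residual-based estimator of the law of the future path

For $\vartheta'=(\omega',\alpha',\beta')^\top$, let $\overline\sigma_t(\vartheta')$ follow the recursion in (1) from $\overline\sigma_1^2=\omega'$. Put $\widehat\sigma_t=\overline\sigma_t(\widehat\vartheta)$ and $\widehat\varepsilon_t=Y_t/\widehat\sigma_t$. Let $m=\lceil\log^2n\rceil$, and let "av" denote the average over $m<t\le n$.

Choose a threshold $u=n^\ell$, a bandwidth $b=n^{-\delta}$ and an integer $N$ such that

$$\ell^\star:=\frac{\gamma}{1-2\rho}<\ell<\gamma,\qquad 0<\delta\le\frac{1-\nu\ell}{8},\qquad N\delta\ge1. \tag{2}$$

Let $L$ be a smooth kernel supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,N-1$. In the centre of the distribution we use

$$\widetilde f(y)=\operatorname{av}L_y(\widehat\varepsilon_t),\qquad L_y(z)=\frac1{b\langle y\rangle}L\Big(\frac{z-y}{b\langle y\rangle}\Big).$$

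In the tails we use the Pareto fit

$$\widehat f_{\rm P}(y)=\frac{\widehat p_\pm\widehat\nu_\pm}{u}\Big(\frac{|y|}u\Big)^{-\widehat\nu_\pm-1},\qquad \pm y>u.$$

Here $\widehat p_\pm=\operatorname{av}\mathbb 1\{\pm\widehat\varepsilon_t>u\}$, and $1/\widehat\nu_\pm$ is the Hill estimator, that is, the mean of $\log(|\widehat\varepsilon_t|/u)$ over these exceedances.

Fix a smooth nondecreasing function $H$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Set

$$\check f(y)=[1-H(|y|/u)]\max(\widetilde f(y),0)+H(|y|/u)\widehat f_{\rm P}(y),\qquad \widehat f=\check f\Big/\int\check f.$$

All estimators in this paper are well defined w.h.p., and may be defined arbitrarily otherwise.

Given the data, $\sigma_t$, $\widehat\sigma_t$ and $\varepsilon_t=Y_t/\sigma_t$ for $n<t\le n+h$ are functions of the future path $(Y_{n+1},\dots,Y_{n+h})$. The conditional law $P$ of this path and its estimator $\widehat P$ have densities

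$$\prod_{t=n+1}^{n+h}\frac1{\sigma_t}f\Big(\frac{Y_t}{\sigma_t}\Big)\qquad\text{and}\qquad\prod_{t=n+1}^{n+h}\frac1{\widehat\sigma_t}\widehat f\Big(\frac{Y_t}{\widehat\sigma_t}\Big).$$

### 2.2. Rate of convergence and optimality

Fix $B>0$. Let $\mathcal G_n$ be the set of measurable functions $G$ of the future path such that

$$0\le G\le1+\sum_{t=n+1}^{n+h}|Y_t|\qquad\text{and}\qquad PG\ge n^{-B}.$$

It contains the indicator of every event of conditional probability at least $n^{-B}$. Define $d\Pi_G=G\,dP/PG$, which for an indicator is the law of the path given the event. Put $M=\max(1,|\varepsilon_{n+1}|,\dots,|\varepsilon_{n+h}|)$, $u^\star=n^{\ell^\star}$, and

$$r_n(G)=n^{-1/2}\,\Pi_G\big[\min(M,u)^{\nu/2}\big],\qquad r_n^\star(G)=n^{-1/2}\,\Pi_G\big[\min(M,u^\star)^{\nu/2}\big].$$

We call $(f_n)$ a *local sequence* if each $f_n$ satisfies $\mathcal C(\gamma,\rho)$ with constants $K_j$ not depending on $n$, and if, for some $c>0$,

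$$\int(f_n/f-1)^2f=O(1/n),\qquad \sup|f_n/f-1|=O(n^{-c}).$$

**Theorem 2.1.** *Uniformly in $G\in\mathcal G_n$,*

$$\frac{\widehat PG}{PG}-1\preceq n^{\delta/2}\,r_n(G).$$

*The same holds when the innovation density runs through a local sequence.*

By (2), the right-hand side is at most $n^{\delta/2-(1-\nu\ell)/2}\to0$. It is also at most $n^{\delta/2+\nu(\ell-\ell^\star)/2}r_n^\star(G)$, and the exponent in this factor can be made as small as we wish. The next result shows that $r_n^\star$ is the right benchmark.

**Theorem 2.2.** *Let $(G_n)$ be nonrandom. Suppose that w.h.p. $G_n\in\mathcal G_n$ and $r_n^\star(G_n)\ge n^{-1/2+c}$, for some $c>0$. Then there is a local sequence $(f_n)$ such that, for every $\iota>0$ and all positive estimators $V_n$,*

$$\liminf_{n\to\infty}\ \max_{f'\in\{f,f_n\}}\mathbb P_{f'}\Big(\Big|\log\frac{V_n}{P^{f'}G_n}\Big|\ge n^{-\iota}r_n^\star(G_n)\Big)\ge\frac13.$$

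*Here $P^{f'}$ is the conditional law of the future path when the innovation density is $f'$.*

**Remark 1.** The two models share $\vartheta$, $\sigma_1$ and $\gamma$, so the bound applies even if these are known. Some restriction on $r_n^\star$ is needed, since the probability of the sure event is known exactly.

### 2.3. Inference under joint model and tail uncertainty

Let $D_t=\nabla\log\overline\sigma_t(\vartheta)$ and $\overline D=\operatorname{av}D_t$. We now require the standard expansion of the Laplace quasi-maximum likelihood estimator (see [2]).

**Condition $\mathcal E$.** For a positive definite matrix $J$,

$$\frac1n\sum_{t=1}^nD_tD_t^\top\xrightarrow{\mathbb P}J,\qquad \widehat\vartheta-\vartheta=J^{-1}\frac1n\sum_{t=1}^nD_t(|\varepsilon_t|-1)+o_{\mathbb P}(n^{-1/2}).$$

Put $\psi(y)=-1-yf'(y)/f(y)$, $p_\pm=\mathbb P(\pm\varepsilon>u)$ and $l(y)=\nu\log(|y|/u)-1$. With $\pm$ the sign of $y$, define

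$$\mathcal K_0(y,z)=[1-H(|y|/u)]\frac{L_y(z)}{f(y)}+H(|y|/u)\frac{\mathbb 1\{\pm z>u\}}{p_\pm}[1+l(y)l(z)],$$

and $\mathcal K(y,z)=\mathcal K_0(y,z)-\int\mathcal K_0(y',z)f(y')\,dy'$. This is the influence of an innovation at $z$ on $\log\widehat f(y)$. Finally, let

$$\chi_G(z)=\Pi_G\sum_{t=n+1}^{n+h}\mathcal K(\varepsilon_t,z),\qquad g_G=\Pi_G\sum_{t=n+1}^{n+h}\psi(\varepsilon_t)(D_t-\overline D),$$

$$s_n^2(G)=\frac1n\Big[\operatorname{Var}_f(\chi_G)+\operatorname{Var}(|\varepsilon|)\,g_G^\top J^{-1}g_G\Big].$$

The first term comes from the estimation of the innovation law, including its tails. The second comes from the estimation of the dynamics.

The plug-in version $\widehat s_n(G)$ uses $\widehat\vartheta,\widehat f,\widehat P,\widehat\varepsilon_t,\widehat p_\pm,\widehat\nu_\pm$ in place of $\vartheta,f,P,\varepsilon_t,p_\pm,\nu$. It replaces $J$ by $\operatorname{av}\widehat D_t\widehat D_t^\top$, where $\widehat D_t=\nabla\log\overline\sigma_t(\widehat\vartheta)$.

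**Theorem 2.3.** *Assume Condition $\mathcal E$. Let $(G_n)$ be nonrandom, with $G_n\in\mathcal G_n$ w.h.p., and suppose that $r_n(G_n)\preceq s_n(G_n)$. Then*

$$\frac1{s_n(G_n)}\log\frac{\widehat PG_n}{PG_n}\xrightarrow{d}\mathcal N(0,1)\qquad\text{and}\qquad\frac{\widehat s_n(G_n)}{s_n(G_n)}\xrightarrow{\mathbb P}1.$$

*The hypothesis $r_n(G_n)\preceq s_n(G_n)$ holds whenever $r_n(G_n)\ge n^{-1/2+c}$ w.h.p. for some $c>0$.*

## 3. Application to multi-step extreme quantiles and expectiles

### 3.1. Estimators and main result

Let $Z$ be either the $h$-step loss $Y_{n+h}$ or the cumulative loss $Y_{n+1}+\dots+Y_{n+h}$. Let $x_n$ be its conditional quantile or expectile of level $\tau_n$. Since $PZ=0$, the target solves $T(x_n)=p_n$, where $T(x)=PG_x$ and:

| Risk measure | $G_x$ | $p_n$ |
|---|---|---|
| Quantile | $\mathbb 1\{Z>x\}$ | $1-\tau_n$ |
| Expectile | $(Z/x-1)_+$ | $(1-\tau_n)/(2\tau_n-1)$ |

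The estimator $\widehat x_n$ is a positive solution of $\widehat T(x)=p_n$, where $\widehat T(x)=\widehat PG_x$. Write $\Gamma(x)=-xT'(x)/T(x)$. We assume that

$$1-\tau_n=n^{-\lambda+o(1)}\ \text{ with }\lambda>0,\qquad h/\log n\to\eta\in[0,\infty]. \tag{3}$$

The function $\Lambda(\theta)=\log\mathbb EA^\theta$ is strictly convex on $[0,\nu)$, negative at 1, and tends to infinity at $\nu$. It therefore has a unique zero $\kappa\in(1,\nu)$, which is the tail exponent of the stationary GARCH process [17]. Define

$$I(\zeta)=\sup_{\kappa\le\theta<\nu}\{\theta\zeta-\eta\Lambda(\theta)\}\quad(\zeta\ge0),\qquad I(\zeta)=0\quad(\zeta<0),$$

with the convention $\infty\cdot0=0$. This function is convex, with slopes in $[\kappa,\nu]$ on $(0,\infty)$. Let $\zeta_\lambda$ solve $I(\zeta_\lambda)=\lambda$, and set

$$e(\ell)=\frac12-\max_{0\le a\le\ell}\Big\{\lambda-I(\zeta_\lambda-a)-\frac{\nu a}2\Big\},\qquad e^\star=e(\ell^\star). \tag{4}$$

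**Theorem 3.1.** *Assume (3). The following statements hold for both losses and both risk measures.*

*(i) We have $\widehat x_n/x_n-1\preceq n^{-e(\ell)+\delta/2}$, under $f$ and along local sequences. Moreover, $e(\ell)\ge e^\star-\nu(\ell-\ell^\star)/2$.*

*(ii) For every $\iota>0$ there is a local sequence $(f_n)$ such that all positive estimators $V_n$ satisfy*

$$\liminf_{n\to\infty}\ \max_{f'\in\{f,f_n\}}\mathbb P_{f'}\big(|\log(V_n/x_n^{f'})|\ge n^{-e^\star-\iota}\big)\ge\frac13,$$

*where $x_n^{f'}$ is the target under $f'$.*

*(iii) Under Condition $\mathcal E$,*

$$\frac{\Gamma(x_n)}{s_n(G_{x_n})}\Big(\frac{\widehat x_n}{x_n}-1\Big)\xrightarrow{d}\mathcal N(0,1).$$

*For $z>0$, the set $\{x>0:|\log(\widehat T(x)/p_n)|\le z\,\widehat s_n(G_x)\}$ contains $x_n$ with probability tending to $\mathbb P(|\mathcal N(0,1)|\le z)$.*

Thus $e^\star$ is the local minimax rate exponent. No nondegeneracy hypothesis is needed here, even when $e^\star=1/2$.

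### 3.2. The effect of the horizon

Put $\Psi(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$, which is positive on $(0,\nu)$.

**Corollary 3.1.** *For fixed $\lambda>0$, the exponent $e^\star$ is continuous and nondecreasing in $\eta\in[0,\infty]$, and is strictly larger for every $\eta>0$ than for $\eta=0$. Furthermore:*

*(i) If $\eta=0$, then $e^\star=\max\{(1-\lambda)/2,\ -\rho/(1-2\rho)\}$.*

*(ii) If $\eta\ge\lambda/\Psi(\kappa)$, then $e^\star=1/2-(\kappa-\nu/2)_+\min(\lambda/\kappa,\ell^\star)$.*

*(iii) We have $e^\star=1/2$ if and only if $\kappa\le\nu/2$ and $\eta\ge\lambda/\Psi(\nu/2)$.*

**Remark 2.** Statement (i) recovers the familiar exponents: that of $\sqrt{n(1-\tau_n)}$ at moderate levels, and that of Hall and Welsh [13] under extrapolation. They remain optimal at all horizons $h=o(\log n)$.

**Remark 3.** Take Student innovations with four degrees of freedom and $\tau_n=1-1/n$. One step ahead, $e^\star=1/4$. At sufficiently long logarithmic horizons, $e^\star=3/8$ if $\kappa=3$, and $e^\star=1/2$ in the integrated case $\kappa=2$.

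## 4. Discussion and perspectives

Our assumptions on the innovations are stronger than those of the one-step theory in [11]. Infinite smoothness is what allows all events to be treated at once, including those for which estimating the probability amounts to estimating a density. Less smoothness may suffice for quantiles and expectiles.

The rates are determined up to arbitrarily small powers of $n$, so logarithmic factors and constants remain open. The tuning (2) depends on $\gamma$ and $\rho$, and adaptation is not addressed. We treat $\widehat PG$ as exactly computable, whereas in practice it requires numerical integration or rare event simulation. Finite-sample performance has not been examined.

Higher-order GARCH models and models with a conditional mean are natural next cases. Polynomial horizons would need a new argument, because our bounds lose powers of $h$.

# Supplementary Material

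The positive constants $c,C$ do not depend on $n$ and may change from line to line. Let $F$ be the law of $\varepsilon$, and $\mathbb F_n$ the empirical law of the $\varepsilon_t$, $m<t\le n$. Put

$$k=nu^{-\nu},\qquad w(y)=n^{-1/2}\min(\max(1,|y|),u)^{\nu/2},\qquad \lg y=1+\log\langle y\rangle.$$

Then $n^{-1/2}\le w\le k^{-1/2}$ and $r_n(G)=\Pi_Gw(M)$. For large $n$, (2) gives

$$b^{-2}k^{-1/2}\le n^{-c},\qquad b^N\le n^{-1},\qquad n^{-1/2}+u^{\nu\rho}\le n^{-c}k^{-1/2}. \tag{5}$$

Powers of $h$ and $m$ are absorbed by the symbol $\preceq$.

The functions $\psi(y)$ and $y\psi'(y)$ are bounded, and

$$\frac{\partial}{\partial d}\log\big[\exp(-d)f(y\exp(-d))\big]=\psi(y\exp(-d)). \tag{6}$$

Consequently, two path laws $Q,Q'$ with innovation density $f$ and volatility functions $\sigma_t,\sigma_t'$ satisfy

$$|\log(dQ'/dQ)|\le C\sum_t|\log(\sigma_t'/\sigma_t)|. \tag{7}$$

## Appendix A: Toolbox: auxiliary results and their proofs

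Write $v=\sigma_{n+1}^2$. Let $P_{v'}$ be the law of the future path started from the squared volatility $v'$, so that $P=P_v$. Put $d_t=\log(\widehat\sigma_t/\sigma_t)$.

**Lemma A.1.**

*(i) Uniformly in $m<t\le n+h$ and in the future path,*

$$D_t\preceq1,\qquad \widehat D_t-D_t\preceq n^{-1/2},\qquad d_t-D_t^\top(\widehat\vartheta-\vartheta)\preceq n^{-1}.$$

*The first bound also holds for $t\le m$.*

*(ii) We have $v=O_{\mathbb P}(1)$. For $v',v''\ge\omega$ and any horizon, $|\log(dP_{v'}/dP_{v''})|\le C|v'-v''|$.*

*(iii) There are functions $v^\circ\ge\omega$ and $D^\circ$ of $(\varepsilon_{n-2m+1},\dots,\varepsilon_n)$, and nonrandom vectors $\overline D^\circ$, such that $|v-v^\circ|+|D_{n+1}-D^\circ|\preceq n^{-C}$ for every $C$, and $\overline D-\overline D^\circ\preceq n^{-1/2}$.*

*Proof.* Let $A_t=(\alpha\varepsilon_t^2+\beta)^{1/2}$. Since $\sigma_{t+1}\le\sqrt\omega+A_t\sigma_t$, we have $\sup_t\mathbb E\sigma_t<\infty$. Hence $v=O_{\mathbb P}(1)$, and $\max_{t\le n}|Y_t|\le n^2$ w.h.p.

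(i) We have

$$\overline\sigma_t^2(\vartheta')=\omega'\sum_{j=0}^{t-1}\beta'^j+\alpha'\sum_{j=0}^{t-2}\beta'^jY_{t-1-j}^2. \tag{8}$$

Take $\vartheta'$ in a small neighbourhood of $\vartheta$, on which $\beta'\le\beta_1<1$. The first two derivatives of a term of index $j$ are at most $C(1+j)^2$ times that term. Terms with $j>m+h$ involve only observed values. Their total contribution to the derivatives is w.h.p. at most $Cn^4\sum_{j>m}j^2\beta_1^j\to0$.

Since $\overline\sigma_t^2\ge\omega'$, the first two derivatives of $\log\overline\sigma_t$ are $O((m+h)^4)$. Now use Taylor's formula and $|\overline\sigma_t^2(\vartheta)-\sigma_t^2|\le C\beta^t$.

(ii) On a given path, the two squared volatilities at time $n+j$ differ by $\beta^{j-1}|v'-v''|$. Apply (7).

(iii) For $2m<t\le n+1$, restart the model at time $t-2m$ from the volatility $\sqrt\omega$, with the same innovations. Let $\sigma_t^\circ$ and $D_t^\circ$ be the volatility and the gradient computed from this auxiliary sample. They are fixed functions of $\varepsilon_{t-2m},\dots,\varepsilon_{t-1}$, and $|D_t^\circ|\le Cm$.

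The map $\sigma\mapsto(\omega+A_s^2\sigma^2)^{1/2}$ is increasing and $A_s$-Lipschitz. The auxiliary returns are therefore no larger than the true ones in absolute value. From time $t-m$ on, both the volatilities and the returns of the two samples are within $C(\mathbb EA)^m$ in $L^1$. Earlier returns enter (8) and its gradient with total weight $O(m\beta^m)$.

Markov's inequality and a union bound give $\max_t(|\sigma_t-\sigma_t^\circ|+|D_t-D_t^\circ|)\preceq n^{-C}$ for every $C$. Take $v^\circ=(\sigma_{n+1}^\circ)^2$, $D^\circ=D_{n+1}^\circ$ and $\overline D^\circ=\mathbb ED^\circ$. The last claim follows from Chebyshev's inequality for the $2m$-dependent sequence $(D_t^\circ)$. ∎

**Lemma A.2.** *Let $\Delta=\widehat f/f-1$. For every $C_0\ge2$, uniformly in $|y|\le n^{C_0}$,*

$$\Delta(y)\preceq b^{-1/2}w(y),\qquad \langle y\rangle\Delta'(y)\preceq n^{-c}+\mathbb 1\{|y|\ge u\},$$

$$\Delta(y)=(\mathbb F_n-F)\mathcal K(y,\cdot)-\psi(y)\overline D^\top(\widehat\vartheta-\vartheta)+O_\preceq(n^{-c}w(y)).$$

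*Moreover, $|\widehat p_\pm/p_\pm-1|+|\widehat\nu_\pm-\nu|\preceq k^{-1/2}$, and $\int\langle y\rangle^2|\widehat f-f|\to0$ in probability.*

*Proof. Step 1: concentration.* For $|y|\le2u$, $w(y)^{-2}$ is of exact order $n\langle y\rangle f(y)$. Let $\varphi_y$ be supported in $\{z:|z-y|\le3b\langle y\rangle\}$, bounded by $C/(b\langle y\rangle)$, and Lipschitz in $y$ with a constant polynomial in $n$. Let $W_t$ be predictable with $\max_t|W_t|\preceq1$. We claim that, uniformly in $|y|\le2u$,

$$\operatorname{av}W_t[\varphi_y(\varepsilon_t)-F\varphi_y]\preceq b^{-1/2}w(y)f(y). \tag{9}$$

Truncate $W_t$ at $n^\iota$. The average is then a martingale with total conditional variance at most $V=Cn^{2\iota}b^{-1}w^2f^2$. Its increments are at most $Cn^\iota b^{-1}w^2f=o(\sqrt V)$, by (5). By Freedman's inequality [10], it exceeds $n^\iota\sqrt V$ in absolute value with probability at most $2\exp(-cn^\iota)$. A union bound over a polynomial grid proves (9).

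Applied to a Lipschitz majorant of an indicator, (9) also gives

$$\mathbb F_n\{z:|z-y|\le2b\langle y\rangle\}\preceq b\langle y\rangle f(y). \tag{10}$$

*Step 2: the kernel part.* By Taylor's formula, any $\varphi$ with $|\varphi^{(N)}(z)|\le C\langle z\rangle^{-\nu-1-N}$ satisfies

$$\int L_y(z)\varphi(z)\,dz=\varphi(y)+O(b^Nf(y)). \tag{11}$$

Put $\dot L_y(z)=zL_y'(z)$, and note that $|(z\partial_z)^jL_y|\le Cb^{-1-j}/\langle y\rangle$ for $j\le2$. We have $\widehat\varepsilon_t=\varepsilon_t\exp(-d_t)$ with $d_t\preceq n^{-1/2}$. A second-order expansion in $d_t$, Lemma A.1(i) and (10) give

$$\widetilde f(y)=\mathbb F_nL_y-(\widehat\vartheta-\vartheta)^\top\operatorname{av}D_t\dot L_y(\varepsilon_t)+O_\preceq(n^{-1}b^{-2}f(y)).$$

Integration by parts shows that $F\dot L_y=\int L_y\psi f$. Apply (11) to $f$ and $\psi f$, and (9) to $b\dot L_y$. Using (5), we obtain

$$\frac{\widetilde f(y)}{f(y)}-1=\frac{(\mathbb F_n-F)L_y}{f(y)}-\psi(y)\overline D^\top(\widehat\vartheta-\vartheta)+O_\preceq(n^{-c}w(y)).$$

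By (9) this is $O_\preceq(b^{-1/2}w(y))$. In particular, w.h.p. $\widetilde f>0$ on $[-2u,2u]$.

For the derivative, apply (9) to $b\langle y\rangle\partial_yL_y$. Bound the effect of the residuals by the mean value theorem and (10). Bound the bias by differentiating $FL_y=\int L(s)f(y+b\langle y\rangle s)\,ds$. These three contributions give, in order,

$$\langle y\rangle\,|\widetilde f'(y)-f'(y)|/f(y)\preceq b^{-3/2}w(y)+n^{-1/2}b^{-2}+b\preceq n^{-c}.$$

*Step 3: the tails.* Let $\varphi(z)$ be $\mathbb 1\{\pm z>u\}$ or $\mathbb 1\{\pm z>u\}\log(|z|/u)$, and put $d=n^{-1/2+\iota}$. By monotonicity, w.h.p.

$$|\operatorname{av}\varphi(\widehat\varepsilon_t)-\mathbb F_n\varphi|\le\operatorname{av}\big[\varphi(\varepsilon_t\exp(d))-\varphi(\varepsilon_t\exp(-d))\big].$$

The right-hand side has expectation $O(dp_\pm)$. Chebyshev's inequality gives $(\mathbb F_n-F)\varphi=O_{\mathbb P}(p_\pm k^{-1/2})$. Condition $\mathcal C(\gamma,\rho)$ gives

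$$f(y)=p_\pm\nu u^{-1}(|y|/u)^{-\nu-1}(1+O(u^{\nu\rho}))\quad\text{for }\pm y>u.$$

The bounds on $\widehat p_\pm$ and $\widehat\nu_\pm$ follow. Linearising $\log\widehat f_{\rm P}(y)$ in the two averages yields, for $u<\pm y\le n^{C_0}$,

$$\frac{\widehat f_{\rm P}(y)}{f(y)}-1=\frac1{p_\pm}\int_{\pm z>u}[1+l(y)l(z)]\,d(\mathbb F_n-F)(z)+O_\preceq(k^{-1}+n^{-1/2}+u^{\nu\rho}).$$

The main term is $O_\preceq(k^{-1/2})$. By (5), both the remainder and $\psi(y)\overline D^\top(\widehat\vartheta-\vartheta)$ are $O_\preceq(n^{-c}w(y))$ in this range. Also, $\langle y\rangle(\widehat f_{\rm P}/f)'\preceq1$ there.

*Step 4: normalisation.* Steps 2 and 3 prove the three displayed claims of the lemma for $\check f$, with $\mathcal K_0$ in place of $\mathcal K$. Fix $\nu'\in(2,\nu)$. W.h.p. $\widehat\nu_\pm>\nu'$, and then

$$\int_{|y|>x}\check f\le(x/u)^{-\nu'}\quad\text{for all }x\ge2u. \tag{12}$$

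The range $|y|>n^{C_0}$ therefore contributes $O_\preceq(1/n)$ to the integrals below. Since $Fw\le Cn^{-1/2}$ and $F\psi=0$,

$$\int\check f-1=(\mathbb F_n-F)\int\mathcal K_0(y,\cdot)f(y)\,dy+O_\preceq(n^{-1/2-c})\preceq(nb)^{-1/2}.$$

Dividing by $\int\check f$ gives the claims for $\widehat f$. The final assertion follows from the bound on $\Delta$ and from (12), with $C_0$ large. ∎

**Lemma A.3.** *For every $B'$ there is $C_0$ such that, w.h.p.,*

$$(P+\widehat P)\Big[\Big(1+\sum_{t=n+1}^{n+h}|Y_t|\Big)\,(\lg M)\,\mathbb 1\{M>n^{C_0}\}\Big]\le n^{-B'}.$$

*Proof.* Choose $\theta\in(1,2)$ with $\mathbb EA^\theta<1$. By Lemma A.2, the same inequality holds w.h.p. in the fitted model. Minkowski's inequality gives $\|\sigma_{t+1}\|_\theta\le\sqrt\omega+\|A\|_\theta\|\sigma_t\|_\theta$, and likewise in the fitted model. Thus the $L^\theta$ norm of $1+\sum|Y_t|$ is $O_\preceq(1)$ under both laws.

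Under $\widehat P$, the future $\widehat\varepsilon_t$ are independent with density $\widehat f$, and w.h.p. $|\varepsilon_t|\le2|\widehat\varepsilon_t|$ on every path. By (12), $(P+\widehat P)(M>x)\le Ch(x/u)^{-2}$ for $x\ge4u$. Hölder's inequality completes the proof. ∎

The next result is the central expansion. It compares the two path densities pointwise, which is why no regularity of $G$ is required.

**Proposition A.1.** *For $C_0$ large enough, uniformly over paths with $M\le n^{C_0}$,*

$$d\widehat P/dP-1\preceq b^{-1/2}w(M). \tag{13}$$

*Uniformly in $G\in\mathcal G_n$,*

$$\frac{\widehat PG}{PG}-1=\Pi_G\Big[\Big(\frac{d\widehat P}{dP}-1\Big)\mathbb 1\{M\le n^{C_0}\}\Big]+O_\preceq(n^{-1}), \tag{14}$$

$$\frac{\widehat PG}{PG}-1=(\mathbb F_n-F)\chi_G+g_G^\top(\widehat\vartheta-\vartheta)+O_\preceq(n^{-c}r_n(G)). \tag{15}$$

*Proof.* By (6),

$$\log\frac{d\widehat P}{dP}=\sum_{t=n+1}^{n+h}\Big[\psi(\varepsilon_t)d_t+O(d_t^2)+\log\big(1+\Delta(\varepsilon_t\exp(-d_t))\big)\Big].$$

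By Lemmas A.1 and A.2, this sum is $O_\preceq(b^{-1/2}w(M))$, which proves (13). Lemma A.3 then gives (14).

Replacing $\Delta(\varepsilon_t\exp(-d_t))$ by $\Delta(\varepsilon_t)$ causes an error

$$O_\preceq\big(n^{-1/2}[n^{-c}+\mathbb 1\{|\varepsilon_t|\ge u/2\}]\big)=O_\preceq(n^{-c}w(M)).$$

Linearising the logarithms and the exponential causes an error $O_\preceq(b^{-1}w(M)^2)$, which is also $O_\preceq(n^{-c}w(M))$. Hence

$$\frac{d\widehat P}{dP}-1=\sum_{t=n+1}^{n+h}\Big[(\mathbb F_n-F)\mathcal K(\varepsilon_t,\cdot)+\psi(\varepsilon_t)(D_t-\overline D)^\top(\widehat\vartheta-\vartheta)\Big]+O_\preceq(n^{-c}w(M)).$$

Insert this in (14). The sum is $O_\preceq(\lg M)$ on all paths, so Lemma A.3 allows us to remove the indicator. This gives (15). ∎

One family of perturbations yields both the minimax lower bound and the lower bound on the variance. For a sufficiently large constant $C_1$, define

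$$\varrho_n(G,y)=n^{-1/2}y^{\nu/2}\big[\Pi_G(M\ge y)-C_1hy^{1-\nu}\big].$$

**Lemma A.4.** *The following hold for large $n$.*

*(i) For any nonrandom $y=y_n\in[2,u^\star]$ there is a local sequence $(f_n)$ such that the laws of the sample under $f$ and $f_n$ are within $1/3$ in total variation, and $\log(P^{f_n}G/PG)\ge c\,\varrho_n(G,y)$ for all $G\in\mathcal G_n$ with $\varrho_n(G,y)>0$.*

*(ii) For $y\in[2,u]$ and $G\in\mathcal G_n$, we have $s_n(G)\ge c\,\varrho_n(G,y)$.*

*Proof.* Fix smooth even functions $\pi_0,\pi_1$ supported in $[-1,1]$, with $\int|z|^i\pi_j(z)\,dz=\mathbb 1\{i=j\}$ for $i,j\in\{0,1\}$. Define $\phi$ by

$$\phi(z)f(z)=|z|^{-\nu-1}H(2|z|/y)-a_0\pi_0(z)-a_1\pi_1(z),$$

where $a_j=\int|z|^{j-\nu-1}H(2|z|/y)\,dz=O(y^{j-\nu})$. Then $\phi f$ integrates each of $1$, $z$ and $|z|$ to zero. Its $j$th derivative is $O(\langle z\rangle^{-\nu-1-j})$, uniformly in $y$. Moreover,

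$$c\,\mathbb 1\{|z|\ge y\}-Cy^{1-\nu}\le\phi(z)\le C\,\mathbb 1\{|z|\ge y/2\}+Cy^{1-\nu}. \tag{16}$$

Since $\nu>2$, this gives $F\phi^2\le Cy^{-\nu}$.

(i) Put $\varsigma=c_0n^{-1/2}y^{\nu/2}$ and $f_n=(1+\varsigma\phi)f$. The inequality $y\le u^\star$ gives $\varsigma=O(n^{-c})$ and $\varsigma\le c_0y^{\nu\rho}$. Take $c_\pm+\varsigma$ as the new tail constants. At $z\ge1$, the perturbation adds at most $\varsigma\mathbb 1\{z\le y\}\le c_0z^{\nu\rho}$ to the second-order remainder. Also $\varsigma^2F\phi^2\le Cc_0^2/n$, so $(f_n)$ is a local sequence.

The sample is the same function of the innovations in both models. The chi-square divergence between its two laws is thus at most $\exp(Cc_0^2)-1$, and a small $c_0$ gives the total variation bound. Finally, Jensen's inequality and (16) give

$$\log\frac{P^{f_n}G}{PG}\ge\Pi_G\sum_{t=n+1}^{n+h}\log(1+\varsigma\phi(\varepsilon_t))\ge\varsigma\big[c\,\Pi_G(M\ge y)-Chy^{1-\nu}\big].$$

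(ii) We show that $x\mapsto F[\mathcal K(x,\cdot)\phi]$ also satisfies (16). By (11), $F[L_x\phi]/f(x)=\phi(x)+O(b^N)$, and $b^N\le1/n\le y^{1-\nu}$. Since $y\le u$ and $\int_u^\infty l(z)z^{-\nu-1}dz=0$,

$$p_\pm^{-1}\int_{\pm z>u}[1+l(x)l(z)]\phi(z)f(z)\,dz=\frac{u^{-\nu}}{\nu p_\pm}\in[c,C].$$

So $F[\mathcal K_0(x,\cdot)\phi]$ satisfies (16). Its integral against $f$ is then $O(y^{1-\nu})$, and centring preserves (16). It follows that

$$F(\chi_G\phi)\ge c\,\Pi_G(M\ge y)-Chy^{1-\nu}.$$

Since $F\phi=0$ and $F\phi^2\le Cy^{-\nu}$, the Cauchy–Schwarz inequality gives (ii). ∎

**Lemma A.5.** *Let $(G_n)$ be nonrandom. Suppose that w.h.p. $G_n\in\mathcal G_n$ and $r_n(G_n)\ge n^{-1/2+c}$. Then there are nonrandom $y_n\in[2,u]$ such that $r_n(G_n)\preceq\varrho_n(G_n,y_n)$. The same holds with $(r_n^\star,u^\star)$ in place of $(r_n,u)$.*

*Proof.* Let $\Pi^0$, $M^0$ and $r_n^0$ be computed from the initial value $\omega$ instead of $v$. They do not depend on the data. By Lemma A.1(ii), $|\log(d\Pi_{G_n}/d\Pi^0)|\le Cv$. On every path, $\sqrt{\omega/v}\,M^0\le M\le M^0$. Hence $r_n(G_n)\simeq r_n^0$.

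For any $x\ge1$,

$$\min(x,u)^{\nu/2}\le C\sum_{j\ge0:\,2^j\le u}2^{j\nu/2}\,\mathbb 1\{x\ge2^j\}. \tag{17}$$

Some nonrandom $y'\in[1,u]$ therefore satisfies $n^{-1/2}y'^{\nu/2}\Pi^0(M^0\ge y')\ge c\,r_n^0/\log n$. The hypothesis forces $y'$ to grow at least polynomially.

Take $y_n=y'/\log n$. Since $v=O_{\mathbb P}(1)$, w.h.p. $\Pi_{G_n}(M\ge y_n)\ge\Pi^0(M^0\ge y')/\log n$. Thus

$$\varrho_n(G_n,y_n)\ge c\,r_n^0(\log n)^{-2-\nu/2}-C_1hn^{-1/2},$$

and the last term is negligible. The argument for $u^\star$ is identical. ∎

## Appendix B: Toolbox: proofs of the main results

**Proof of Theorem 2.1.** Combine (13) and (14).

Along a local sequence, the laws of the sample have bounded chi-square divergence from those under $f$. They are therefore contiguous, and $\widehat\vartheta$ remains $\sqrt n$-consistent. Apart from this, the proof of Proposition A.1 uses only the constants $K_j$ and a bound $\mathbb EA^\theta\le1-c$ for some $\theta>1$. Both are uniform along the sequence. ∎

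**Proof of Theorem 2.2.** Choose $y_n$ by Lemma A.5 and $f_n$ by Lemma A.4(i). The volatility $v$ is the same function of the sample in both models, so both targets are functions of the sample. Under $f$, their logarithms differ w.h.p. by at least $2n^{-\iota}r_n^\star(G_n)$.

On that event, $\log V_n$ is at distance at least $n^{-\iota}r_n^\star(G_n)$ from one of them. By the total variation bound, the two error probabilities sum to at least $2/3-o(1)$. ∎

**Proof of Theorem 2.3.** The last assertion follows from Lemmas A.4(ii) and A.5. For the others we drop $G_n$ from the notation, and note that $n^{-1/2}\le r_n\preceq s_n$.

*Step 1: bounds on the influence function.* Let $\|\cdot\|$ be the norm of $L^2(F)$. Directly from the definition of $\mathcal K$, for $j=0,1$ and uniformly in $y,z$,

$$|(y\partial_y)^j\mathcal K(y,z)|\preceq b^{-1-j}nw(y)^2\lg y\,\lg z,\qquad \|(y\partial_y)^j\mathcal K(y,\cdot)\|\preceq b^{-1/2-j}\sqrt n\,w(y)\lg y. \tag{18}$$

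For the centring term we used $\int nw^2f\lg\preceq1$ and $\int\sqrt n\,wf\lg\le C$. With Lemma A.3 and (5), these bounds give

$$s_n\preceq b^{-1/2}r_n,\qquad |\chi(z)|/n\preceq b^{-1}k^{-1/2}r_n\lg z\preceq n^{-c}s_n\lg z. \tag{19}$$

*Step 2: decoupling the current volatility.* Define $\Pi^\circ,\chi^\circ,g^\circ,s_n^\circ$ by starting the future recursions from $(v^\circ,D^\circ)$, and by replacing $\overline D$ with $\overline D^\circ$. These objects are measurable with respect to $\mathcal A_n=\sigma(\varepsilon_{n-2m+1},\dots,\varepsilon_n)$. By Lemma A.1,

$$\|\Pi-\Pi^\circ\|_{\rm TV}\preceq n^{-C}\quad\text{for every }C. \tag{20}$$

The squared volatility and its gradient obey linear recursions with coefficient $\beta<1$. Uniformly over paths, the replacement therefore changes $\log\sigma_t$ and $D_t$ by $O_\preceq(n^{-C})$ for every $C$. By (18) and Lemma A.3,

$$\chi(z)-\chi^\circ(z)\preceq n^{-1}\lg z,\qquad g-g^\circ\preceq n^{-1/2},\qquad s_n-s_n^\circ\preceq n^{-1}.$$

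Now use (15), Condition $\mathcal E$ and $|g|\le C\sqrt n\,s_n$. By (19) and Lemma A.1(i), the $O(m)$ terms at the two ends of the sample are negligible. We obtain

$$\frac{\widehat PG_n}{PG_n}-1=\sum_{m<t\le n-2m}X_t+o_{\mathbb P}(s_n),\qquad X_t=\frac{\chi^\circ(\varepsilon_t)-F\chi^\circ+g^{\circ\top}J^{-1}D_t(|\varepsilon_t|-1)}n.$$

*Step 3: the limit.* The $X_t/s_n^\circ$ are martingale differences for the filtration $\mathcal A_n\vee\sigma(\varepsilon_1,\dots,\varepsilon_t)$.

Let $\mu=2(\omega,\alpha,0)^\top$. Since (8) is linear in $(\omega',\alpha')$, we have $\mu^\top D_t=1$ for all $t$. This has two consequences:

$$g^\top\mu=0,\qquad J^{-1}\overline D=J^{-1}(\operatorname{av}D_tD_t^\top)\mu\xrightarrow{\mathbb P}\mu.$$

The summed conditional covariance of the two parts of $X_t$ is, up to a negligible term,

$$n^{-1}\operatorname{Cov}(\chi^\circ(\varepsilon),|\varepsilon|)\,g^{\circ\top}J^{-1}\overline D=o_{\mathbb P}(s_n^2).$$

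The conditional variances of the $X_t/s_n^\circ$ therefore sum to $1+o_{\mathbb P}(1)$.

We check the conditional Lindeberg condition for each part. By (19), the first part divided by $s_n^\circ$ is w.h.p. at most $n^{-c}\lg\varepsilon_t$, and $\lg\varepsilon$ has an exponential moment. The second part divided by $s_n^\circ$ is at most $Cn^{-1/2}|D_t|\langle\varepsilon_t\rangle$. For $2<q<\nu$, its conditional $q$th moments sum to $O_\preceq(n^{1-q/2})$.

The martingale central limit theorem [12, Corollary 3.1] gives the standard Gaussian limit. Since $s_n\to0$ in probability, we may pass to logarithms.

*Step 4: studentisation.* This step is uniform in $G\in\mathcal G_n$. By Lemma A.3, (12), and (18) together with its analogue for $\widehat{\mathcal K}$, we may restrict all integrals to $M\le n^{C_0}$ and $|z|\le n^{C_0}$ at a cost $O_\preceq(1/n)$.

In this range, each of $\widehat f/f$, $d\widehat\Pi_G/d\Pi_G$, $\widehat p_\pm/p_\pm$ and $\widehat\nu_\pm/\nu$ is $1+O_\preceq((bk)^{-1/2})$. Also $\widehat\varepsilon_t=\varepsilon_t(1+O_\preceq(n^{-1/2}))$. Minkowski's inequality and (18) give

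$$\|\widehat\chi-\chi\|\preceq\big[(bk)^{-1/2}+n^{-1/2}b^{-1}\big]b^{-1/2}\sqrt n\,r_n\preceq n^{1/2-c}r_n.$$

By the derivative bound in Lemma A.2,

$$\widehat\psi(\widehat\varepsilon_t)-\psi(\varepsilon_t)\preceq n^{-c}+\mathbb 1\{|\varepsilon_t|\ge u/2\}\preceq n^{1/2-c}w(M).$$

With Lemma A.1(i), this gives $\widehat g-g\preceq n^{1/2-c}r_n$. The estimators of $J$ and $\operatorname{Var}|\varepsilon|$ are consistent by Lemmas A.1 and A.2. Hence $\widehat s_n-s_n=o_{\mathbb P}(s_n)+O_\preceq(n^{-c}r_n)$, which is $o_{\mathbb P}(s_n)$ when $r_n\preceq s_n$. ∎

**Remark B.1.** Steps 1 to 4 use the nonrandomness of $G_n$ only to obtain an $\mathcal A_n$-measurable $\Pi^\circ$ satisfying (20). They apply to a random $G_n$ whenever (20) holds with $d\Pi^\circ\propto G_n^\circ\,dP_{v^\circ}$, where $G_n^\circ$ is $\mathcal A_n$-measurable and belongs to $\mathcal G_n$ w.h.p.

## Appendix C: Application: auxiliary results and their proofs

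In this appendix the future times are relabelled $1,\dots,h$. Write $Z=Z'+\sigma_h\varepsilon_h$, where $Z'$ is $0$ or $\sum_{t<h}Y_t$. All estimates are uniform for $v$ in compact sets, which suffices because $v=O_{\mathbb P}(1)$.

**Lemma C.1.** *Let $\zeta>0$ and $x\simeq n^\zeta$. Uniformly for $a$ in bounded sets,*

$$P[G_x\mathbb 1\{M\ge n^a\}]\simeq n^{-\nu a-I(\zeta-a)}\quad(0\le a\le\zeta),$$

$$P[G_x\mathbb 1\{M\ge n^a\}]\preceq n^{(1-\nu)a-\zeta}\quad(a\ge\zeta).$$

*Moreover, the density $p_Z$ of $Z$ under $P$ satisfies $n^{-I(\zeta)}\preceq xp_Z(x)$.*

*Proof.* In the two displays, the left-hand side is monotone in $x$ and $a$, and the exponents are continuous. It is therefore enough to prove them for $x=n^\zeta$ and fixed $a$. For both choices of $G_x$ and all $\theta\ge1$,

$$\mathbb 1\{Z>2x\}\le G_x\le(|Z|/x)^\theta.$$

*Upper bounds.* We have $\sigma_{t+1}\le\sqrt\omega+A_t\sigma_t$, and $A_t$ is of exact order $\langle\varepsilon_t\rangle$. Hence

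$$|Z|+|Z'|+\sigma_h\le S:=C\sum_{1\le s\le t\le h}A_s\cdots A_t.$$

Let $S_j$ be this sum with $A_j$ replaced by 1. It is independent of $\varepsilon_j$, and $S\le C\langle\varepsilon_j\rangle S_j$. For $1\le\theta<\nu$, Minkowski's inequality bounds the $\theta$th moments of $S$ and $S_j$ by $Ch^{2\theta}\exp(h\Lambda(\theta)_+)$. A union bound over the index $j$ at which $M$ is attained gives, for $y\ge1$,

$$P[G_x\mathbb 1\{M\ge y\}]\le C_\theta\,h^{2\theta+1}x^{-\theta}y^{\theta-\nu}\exp(h\Lambda(\theta)_+).$$

For $a\le\zeta$, optimise over $\theta\in[\kappa,\nu)$. For $a\ge\zeta$, take $\theta=1$. The same moment bound shows that

$$P(S>n^{\zeta'})\preceq n^{-I(\zeta')}\quad(\zeta'>0). \tag{21}$$

*Growth of the volatility.* We claim that, if $\eta>0$ or $\zeta'=0$,

$$n^{-I(\zeta')}\preceq P(\sigma_h\ge\sqrt\omega\,n^{\zeta'})\quad(\zeta'\ge0). \tag{22}$$

This is trivial for $\zeta'=0$. Otherwise take $0<\eta'<\eta$ and $j=\lceil\eta'\log n\rceil$. For large $n$ we have $j<h$ and $\sigma_h\ge\sqrt\omega\,A_{h-j}\cdots A_{h-1}$. By Cramér's theorem [8, Section 2.2], the probability in (22) is at least $n^{-I_{\eta'}-o(1)}$, where

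$$I_{\eta'}=\sup_{0\le\theta<\nu}\{\theta\zeta'-\eta'\Lambda(\theta)\}.$$

If $\zeta'<\eta\Lambda'(\kappa)$, the choice $\eta'=\zeta'/\Lambda'(\kappa)$ gives $I_{\eta'}=\kappa\zeta'\le I(\zeta')$. Otherwise the supremum is attained at some $\theta\ge\kappa$, and $I_{\eta'}\to I(\zeta')$ as $\eta'\uparrow\eta$. This proves (22).

*Lower bounds.* If $\eta=0$, then $\nu a+I(\zeta-a)=\nu\zeta$ for all $a\le\zeta$, and it suffices to treat $a=\zeta$. We may therefore always use (22) with $\zeta'=\zeta-a$. For $\iota>0$, let

$$\Xi=\{\sigma_h\ge\sqrt\omega\,n^{\zeta-a},\ \ \sigma_h+|Z'|\le n^{\zeta+\iota}\}.$$

Since $I(\zeta+\iota)\ge I(\zeta-a)+\kappa\iota$, (21) and (22) give $n^{-I(\zeta-a)}\preceq P(\Xi)$.

The event $\{\varepsilon_h\ge n^{a+2\iota}\}$ is independent of $\Xi$ and has probability at least $cn^{-\nu(a+2\iota)}$. On their intersection, $Z>2n^\zeta$ and $M\ge n^a$ for large $n$. As $\iota$ is arbitrary, the lower bound follows.

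*The density.* We have $p_Z(x)=P[\sigma_h^{-1}f((x-Z')/\sigma_h)]$. On $\Xi$, for $0<x\le n^{\zeta+\iota}$, the integrand is at least

$$c\,\sigma_h^\nu(\sigma_h+|x-Z'|)^{-\nu-1}\ge c\,n^{-\zeta-\nu a-(\nu+1)\iota}.$$

Take $a=0$ if $\eta>0$, and $a=\zeta$ if $\eta=0$. In both cases $\nu a+I(\zeta-a)=I(\zeta)$, and the claim follows. ∎

**Lemma C.2.** *Assume (3). Then $x_n\simeq n^{\zeta_\lambda}$. Uniformly in $x\in[x_n/2,2x_n]$:*

*(i) $r_n(G_x)\simeq n^{-e(\ell)}$.*

*(ii) For fixed $a\in(0,\zeta_\lambda]$, $\varrho_n(G_x,n^a)\simeq n^{-1/2+\lambda-I(\zeta_\lambda-a)-\nu a/2}$.*

*(iii) $1\preceq\Gamma(x)\le Ch$, and $\log\Gamma$ is $Ch$-Lipschitz as a function of $\log x$.*

*Proof.* Lemma C.1 with $a=0$ gives $T(n^\zeta)\simeq n^{-I(\zeta)}$. Since $T$ is decreasing and $I$ is strictly increasing on $[0,\infty)$, we get $x_n\simeq n^{\zeta_\lambda}$. For $a\le\zeta_\lambda$ it follows that

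$$\Pi_{G_x}(M\ge n^a)\simeq n^{\lambda-I(\zeta_\lambda-a)-\nu a}.$$

By (17), $r_n(G_x)\simeq n^{-1/2}\sup_{0\le a\le\ell}n^{\nu a/2}\Pi_{G_x}(M\ge n^a)$. Because $\nu>2$, the second bound of Lemma C.1 shows that values $a>\zeta_\lambda$ do not increase the exponent of this supremum. They do not increase the maximum in (4) either. This proves (i).

For (ii), we have $\lambda-I(\zeta_\lambda-a)\ge\kappa a>a$. The term $C_1hn^{(1-\nu)a}$ in $\varrho_n$ is therefore negligible.

For (iii), multiplying the path by $\exp(s)$ amounts to multiplying $\omega$ and $v$ by $\exp(2s)$. On a given path this changes each $\log\sigma_t$ by at most $|s|$. By (7), it changes the log-density by at most $Ch|s|$. Hence the logarithms of $P(Z>x)$, $P(Z/x-1)_+$ and $xp_Z(x)$ are $Ch$-Lipschitz in $\log x$. In particular, $\Gamma\le Ch$.

For quantiles, $\Gamma(x)=xp_Z(x)/P(Z>x)$. For expectiles, $\Gamma(x)=1+P(Z>x)/P(Z/x-1)_+$. These formulae give the Lipschitz property. They also give the lower bound, using Lemma C.1 in the quantile case. ∎

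Along a local sequence, $dP^{f_n}/dP\to1$ uniformly and the constant in (7) stays bounded. Both lemmas thus remain true with the same function $I$.

## Appendix D: Application: proofs of the main results

**Proof of Theorem 3.1.** Take $B=\lambda+1$, so that w.h.p. $G_x\in\mathcal G_n$ for all $x\in[x_n/2,2x_n]$. Since $G_x$ is monotone in $x$,

$$\|\Pi_{G_x}-\Pi_{G_{x_n}}\|_{\rm TV}\le2\,|T(x)/T(x_n)-1|. \tag{23}$$

(i) Let $U_n=\log(\widehat T(x_n)/p_n)$. By Theorem 2.1 and Lemma C.2(i), $U_n\preceq b^{-1/2}n^{-e(\ell)}$. The slopes of $I$ are at most $\nu$. This gives both $n^{-e(\ell)}\le k^{-1/2}$ and the stated inequality between $e(\ell)$ and $e^\star$.

Put $t_n=n^\iota b^{-1/2}n^{-e(\ell)}$ with $\iota>0$ small, and let $x=x_n\exp(s)$ with $|s|\le t_n$. The integrand in (14) is $O_\preceq((bk)^{-1/2})$. By (23) and Lemma C.2(iii),

$$\frac{\widehat T(x)}{T(x)}-\frac{\widehat T(x_n)}{T(x_n)}\preceq t_n(bk)^{-1/2}+n^{-1},\qquad \log\frac{T(x)}{p_n}=-\Gamma(x_n)s+O_\preceq(t_n^2).$$

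By (5), for $\iota$ small enough and uniformly in $|s|\le t_n$,

$$\log\frac{\widehat T(x_n\exp(s))}{p_n}=U_n-\Gamma(x_n)s+O_\preceq(n^{-e(\ell)-c}).$$

W.h.p. the right-hand side is positive at $s=-t_n$ and negative at $s=t_n$. Since $\widehat T$ is continuous and nonincreasing, every solution $\widehat x_n$ corresponds to a value of $s$ in this interval. Therefore

$$\Gamma(x_n)\log(\widehat x_n/x_n)=U_n+O_\preceq(n^{-e(\ell)-c}), \tag{24}$$

which proves (i). The same argument applies along local sequences.

(ii) By continuity, there is $a\in(0,\min(\zeta_\lambda,\ell^\star)]$ at which the expression maximised in (4), with $\ell=\ell^\star$, is within $\iota/4$ of its maximum. Take the sequence $(f_n)$ of Lemma A.4(i) with $y=n^a$. By Lemma C.2(ii) and (iii), w.h.p. under $f$,

$$\log\frac{P^{f_n}G_{x_n\exp(s)}}{p_n}\ge n^{-e^\star-\iota/2}-Chs\qquad(0\le s\le\log2).$$

The density $f_n$ has mean zero, so $x_n^{f_n}$ solves $P^{f_n}G_x=p_n$. It follows that w.h.p.

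$$\log(x_n^{f_n}/x_n)\ge n^{-e^\star-\iota/2}/(Ch)\ge2n^{-e^\star-\iota}.$$

Conclude as in the proof of Theorem 2.2.

(iii) Apply Lemma A.4(ii) with $y=n^a$ for $a\in(0,\min(\zeta_\lambda,\ell)]$, and use Lemma C.2(ii). Taking the supremum over $a$ gives $r_n(G_{x_n})\simeq n^{-e(\ell)}\preceq s_n(G_{x_n})$.

Let $x_n^\circ$ solve $P_{v^\circ}G_x=p_n$. It is $\mathcal A_n$-measurable, and Lemma A.1 gives $T(x_n^\circ)/T(x_n)-1\preceq n^{-C}$ for every $C$. By (23), condition (20) holds with $G_n^\circ=G_{x_n^\circ}$. Remark B.1 now yields

$$U_n/s_n(G_{x_n})\xrightarrow{d}\mathcal N(0,1),\qquad \widehat s_n(G_{x_n})/s_n(G_{x_n})\xrightarrow{\mathbb P}1.$$

The limit law follows from (24). The confidence set contains $x_n$ exactly when $|U_n|\le z\,\widehat s_n(G_{x_n})$, which gives the coverage statement. ∎

**Proof of Corollary 3.1.** We have $\Psi'(\theta)=\theta\Lambda''(\theta)$, and $\Lambda'\to\infty$ at $\nu$. So $\Psi$ increases continuously to infinity on $[\kappa,\nu)$. Define $\Theta(x)=\kappa$ for $x\le\Psi(\kappa)$, $\Theta(x)=\Psi^{-1}(x)$ for larger $x$, and $\Theta(\infty)=\nu$.

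Let $0<\eta<\infty$. The maximiser in the definition of $I(\zeta)$ is $\kappa$ if $\zeta\le\eta\Lambda'(\kappa)$. Otherwise it solves $\eta\Lambda'(\theta)=\zeta$, and then $I(\zeta)=\eta\Psi(\theta)$. In both cases

$$I'(\zeta)=\Theta(I(\zeta)/\eta)\qquad(\zeta>0).$$

This identity also holds for $\eta=0$, where $I(\zeta)=\nu\zeta$, and for $\eta=\infty$, where $I(\zeta)=\kappa\zeta$.

It follows that $R(a)=\lambda-I(\zeta_\lambda-a)$ is the solution $R\in[0,\lambda]$ of

$$\int_{\lambda-R}^{\lambda}\frac{dx}{\Theta(x/\eta)}=a,$$

or equals $\lambda$ if there is no solution. Thus $R(a)$ is continuous and nonincreasing in $\eta$. It is also $\nu$-Lipschitz in $a$. By (4), $e^\star$ is continuous and nondecreasing in $\eta$.

If $\eta=0$, then $R(a)=\min(\nu a,\lambda)$, which gives (i). If $\eta\ge\lambda/\Psi(\kappa)$, then $R(a)=\min(\kappa a,\lambda)$, which gives (ii).

The function $R(a)-\nu a/2$ is concave and vanishes at 0, where its slope is $\theta_0-\nu/2$ with $\theta_0=\Theta(\lambda/\eta)$. So $e^\star=1/2$ if and only if $\theta_0\le\nu/2$, which is (iii).

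Finally, if $\eta>0$, then $\theta_0<\nu$ and $R(a)\le\min(\theta_0a,\lambda)$. For $a\le\ell^\star$,

$$R(a)-\frac{\nu a}2\le\Big(1-\frac{\nu}{2\theta_0}\Big)_+\min(\nu\ell^\star,\lambda)<\frac12\min(\nu\ell^\star,\lambda).$$

The last quantity is the value of the maximum in (4) when $\eta=0$. Hence $e^\star$ is strictly larger for every $\eta>0$. ∎
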